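# How Far Does Mirror Descent Move? Constrained Online Learning beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested mirror descent handles adversarial constraints by restricting each mirror step to the actions that have been feasible so far. Its cumulative constraint violation (CCV) is controlled by the distance it travels. Sarkar and Sinha bounded this distance for the Euclidean regularizer, using a theorem on curves that are self-contracted in a norm. We determine what happens for the other standard regularizers.

For the Shannon and Tsallis entropies, and for every smooth strongly convex regularizer, we prove that self-contraction in the Bregman divergence forces bounded length, and that the bound tolerates additive errors. As a result, Hedge with arbitrary convex constraints keeps its $\sqrt{2T\ln d}$ regret and has $O_d(\sqrt T)$ CCV. The exponentiated gradient method also has bounded path length on every smooth convex function, with a bound that depends only on the dimension.

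For the von Neumann entropy and the logarithmic barrier, the movement can be infinite. In fact, we construct convex functions with Lipschitz gradient on which **matrix exponentiated gradient on $3\times3$ density matrices**, and **log-barrier mirror descent on a triangle**, fail to converge with a small constant step size.

## 1 Introduction

In constrained online convex optimization (COCO), a learner picks $x_t$ from a compact convex set $\mathcal X\subseteq\mathbb R^d$ and then sees a convex loss $f_t$ and a convex constraint $g_t$. The actions that survive the first $t$ rounds form the set
$$S_t=\{x\in\mathcal X: g_1(x)\le0,\dots,g_t(x)\le 0\}.$$

**Assumption 1.1 (Common feasibility).** $S_T\neq\emptyset$.

The learner wants to keep two quantities small:
$$\mathsf{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),\qquad \mathsf{CCV}_T=\sum_{t=1}^T(g_t(x_t))^+ .$$

Let $\psi$ be a convex regularizer, with Bregman divergence $D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Sarkar and Sinha [1] proposed the template
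$$x_{t+1}=\arg\min_{x\in S_t}\big\{\langle v_t,x\rangle+D(x,x_t)\big\},\tag{1}$$
where $v_t$ is a scaled subgradient of $f_t$. We call it *nested mirror descent*. Its regret analysis is standard. Since $g_t(x_{t+1})\le0$, its CCV is at most a Lipschitz constant times the movement $\sum_t\|x_{t+1}-x_t\|$. The difficulty is to bound the movement.

The bound in [1] covers $\psi=\frac12\|\cdot\|_2^2$. For the entropy, that paper treats only sets $S_t$ that are faces of the simplex, and counts eliminated experts. We ask for which regularizers the template has bounded movement on arbitrary convex sets.

A change of variables does not answer this. A Bregman divergence is not symmetric and has no triangle inequality. The Hessian of the entropy also has unbounded condition number, and the constraints can push the iterates to the boundary, where it degenerates.

**Key ideas.** We show that a very long self-contracted sequence contains many chords that are almost orthogonal in the pairing between points and their mirror images $\nabla\psi$. This holds for every regularizer. For smooth regularizers, a rank argument limits the number of such chords. For entropies, a comparison of coordinate signs does so. The matrix entropy has no fixed coordinates, and our counterexample rotates its eigenvectors forever.

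### 1.1 Main Results

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We consider two classes of regularizers.

- **Type (S), smooth.** On $\mathcal X$ we have $D(y,x)\ge\frac12\|y-x\|^2$ and $\|\nabla\psi(y)-\nabla\psi(x)\|_*\le\kappa\|y-x\|$, where $\kappa\ge1$.
- **Type (E), entropy-like.** Here $\mathcal X\subseteq[0,\infty)^d$ and $\psi(x)=\sum_c\phi(x_c)$. The function $w=\phi''$ is positive and nonincreasing on $(0,\infty)$, and $u^\alpha w(u)$ is nondecreasing for some $\alpha\in[0,2)$.

The choice $w(u)=u^{-\alpha}$ gives the Euclidean regularizer at $\alpha=0$, the Shannon entropy at $\alpha=1$, and Tsallis entropies at the other values. The excluded value $\alpha=2$ is the logarithmic barrier.

**1. A length theorem for Bregman divergences.** For both types, every approximately self-contracted sequence has bounded length (Theorem 4.1). If $D\ge\frac12\|\cdot\|^2$, the iterates (1) therefore satisfy
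$$\sum_{t=1}^T\|x_{t+1}-x_t\|\le 2C\Big(\max_{y\in\mathcal X}\sqrt{D(y,x_1)}+\sum_{t=1}^T\|v_t\|_*\Big).$$
For type (S), $C=(2^{16}\kappa)^{2d+3}$. For type (E), $C$ depends only on $d$ and $\alpha$, however close the iterates come to the boundary.

**2. Online learning and optimization.** Nested mirror descent has the usual mirror descent regret and $O(\sqrt T)$ CCV (Theorem 4.4). On a fixed convex objective, mirror descent has finite length under the usual step-size condition (Corollary 4.5).

**3. Lower bounds.** For the von Neumann entropy and the logarithmic barrier, nested projections can have infinite movement, and mirror descent can fail to converge on a smooth convex function (Theorem 5.1).

| Regularizer | Movement of (1) with $v_t=0$ | Mirror descent on smooth convex functions | Reference |
|---|---|---|---|
| Euclidean | bounded | finite length | [1, 7, 13] |
| Smooth and strongly convex | bounded | finite length | this paper |
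| Shannon, Tsallis | bounded | finite length | this paper |
| Logarithmic barrier | can be infinite | may not converge | this paper |
| von Neumann | can be infinite | may not converge | this paper |

**Organization.** Sections 2 and 3 review earlier work and the tools we use. Section 4 proves the length theorem and its consequences. Section 5 gives the counterexamples, and Section 6 states what remains open.

## 2 Related work

**Constrained online learning.** Sinha and Vaze [2] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV, and later treated experts [3]. Nested Euclidean projections were introduced for COCO in [4] and analyzed further in [1, 5]. Sarkar and Chakrabartty [6] obtained $O(\sqrt T)$ for both quantities, with polynomial dependence on $d$, from a different algorithm based on convex body chasing. We do not improve their dependence on $d$. Our results concern the template (1) itself. From [1] we borrow the device of absorbing errors by adding their partial sums to the distance.

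**Self-contracted curves.** Length bounds are known in Euclidean space [7, 8], in finite-dimensional normed spaces [9], and in several classes of metric spaces [10]. They have been applied to greedy projections [12] and to gradient descent [13]. All of these results concern metrics. The strategy of extracting a forbidden finite configuration from a long curve is due to Zolotov [11] (see also [10]). Our configuration and its extraction use neither symmetry nor a triangle inequality.

**Convergence of mirror descent.** The classical convergence proof [14, 15] requires $D(y,x_t)\to0$ whenever $x_t\to y$. It covers the Shannon entropy but says nothing about length. Its hypothesis fails for the logarithmic barrier and the von Neumann entropy, and Pauwels [16] showed that this line of proof is essentially confined to polytopes. Bolte and Pauwels [17] obtained nonconvergence with a regularizer built for that purpose. To our knowledge, no such example was known for the logarithmic barrier or for matrix exponentiated gradient [18].

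Our barrier example resembles the oscillating central paths of [19]. The idea of turning a curve into a descent path by slowing it down and applying a convex extension theorem comes from Durand-Cartagena and Lemenant [20], who used it for Euclidean gradient flows.

## 3 Preliminaries

For type (E), we define $D$ on the closed orthant by $D(y,x)=\sum_c\beta(y_c,x_c)$, where $\beta(u,u)=0$ and otherwise
$$\beta(v,u)=(u-v)^2\int_0^1 s\,w\big(v+s(u-v)\big)\,ds\in(0,\infty].\tag{2}$$
By Taylor's formula, this agrees with the usual definition at positive points.

**Definition 3.1.** A sequence $x_1,\dots,x_T$ in $\mathcal X$ is *$D$-self-contracted with errors* $e_1,\dots,e_{T-1}\ge0$ if
$$\sqrt{D(x_k,x_{t+1})}\le\sqrt{D(x_k,x_t)}+e_t\qquad\text{for all }t<k .$$

Expanding the definition of $D$ gives the four-point identity
$$\langle y-y',\nabla\psi(z)-\nabla\psi(z')\rangle=\big[D(y,z')-D(y,z)\big]-\big[D(y',z')-D(y',z)\big].\tag{3}$$

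The next lemma is standard [14]. Appendix A.1 checks it at the boundary of the orthant.

**Lemma 3.2 (Three-point inequality).** Let $S\subseteq\mathcal X$ be convex, let $D(\cdot,x)$ be finite on $S$, and let $z$ minimize $\langle v,\cdot\rangle+D(\cdot,x)$ over $S$. Then for all $y\in S$,
$$D(y,z)+D(z,x)\le D(y,x)+\langle v,y-z\rangle .$$

The following result is needed only in Section 5.

**Theorem 3.3 (Convex extension [21]).** Let $E$ be any subset of a Euclidean space. Suppose real values $F(a)$ and vectors $G(a)$, for $a\in E$, satisfy
$$F(a)-F(b)-\langle G(b),a-b\rangle\ge\frac1{2L}\|G(a)-G(b)\|_2^2\qquad\text{for all }a,b\in E.$$
Then there is a convex function $f$ on the whole space, with $L$-Lipschitz gradient, such that $f=F$ and $\nabla f=G$ on $E$.

## 4 COCO via Nested Mirror Descent

**Algorithm 1 (Nested mirror descent).** Choose $x_1\in\mathcal X$ and $\eta>0$. In each round $t$:

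1. Play $x_t$, then observe $f_t$ and $g_t$.
2. Form $S_t$ and pick a subgradient $\nabla_t$ of $f_t$ at $x_t$.
3. Compute $x_{t+1}$ from (1) with $v_t=\eta\nabla_t$.

### 4.1 Bounding the Movement Cost

**Theorem 4.1 (Length theorem).** Let $\psi$ be of type (S) or (E). Let $x_1,\dots,x_T$ be $D$-self-contracted with errors $e_t$, and suppose $D(x_k,x_1)\le R^2<\infty$ for all $k$. Then
$$\sum_{t=1}^{T-1}\sqrt{D(x_{t+1},x_t)}\le C\Big(R+\sum_{t=1}^{T-1}e_t\Big).$$
For type (S), $C=(2^{16}\kappa)^{2d+3}$. For type (E), $C$ depends only on $d$ and $\alpha$, and $\log\log C=O_\alpha(d^2)$.

**Proof outline.** Lemma 4.2 extracts almost orthogonal chords from any sequence that violates the bound. We then show, separately for each type, that there cannot be so many of them.

We first make two reductions. By increasing the errors slightly and passing to a limit, we may assume that every $e_t>0$.

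For type (E), we may also assume that all coordinates are positive. Indeed, $D(x_k,x_s)$ is finite for $s\le k$, by Definition 3.1. Add $\gamma>0$ to every coordinate of every point. By (2) and monotone convergence, these finitely many divergences increase to their original values as $\gamma\downarrow0$. The shifted sequence thus satisfies the hypotheses with arbitrarily small extra errors. It may leave $\mathcal X$, which plays no role in the proof for type (E).

**Lemma 4.2 (Almost orthogonal chords).** Let $0<\varepsilon\le\frac16$, $K=16/\varepsilon$ and $n\ge1$. Suppose that
$$\sum_t\sqrt{D(x_{t+1},x_t)}> K^{n+1}\Big(R+\sum_te_t\Big).$$
Then there are points $y_1,\dots,y_n$ of the sequence and numbers $\delta_1\ge\dots\ge\delta_n>0$ such that
$$\delta_i^2/9\le D(y_i,y_j)\le\delta_i^2\qquad(i<j),\tag{4}$$
$$\big|\langle y_i-y_{i'},\nabla\psi(y_j)-\nabla\psi(y_{j'})\rangle\big|\le4\varepsilon^{j-i'}\delta_i\delta_j\qquad(i<i'<j<j').\tag{5}$$

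*Proof.* For weights $\mu(t)$ and an integer interval $I=[a,b]$, write $\mu(I)=\sum_{a\le t<b}\mu(t)$. For $s\le k$, put
$$\rho(s,k)=\sqrt{D(x_k,x_s)},\qquad r(s,k)=\rho(s,k)+e([s,k]).$$
Definition 3.1 says that $r(s,k)$ is nonincreasing in $s$. Define
$$\ell(t)=r(t,t+1)>0,\qquad\delta([a,b])=\max_{a\le s\le k\le b}r(s,k)=\max_{a\le k\le b}r(a,k).$$
The function $\delta$ is monotone under inclusion. Also, $\delta(I)$ is at least $e(I)$, and at least $\ell(t)$ for every step $t$ of $I$.

For $\tau\ge1$, call an interval $I=[a,b]$ with $a<b$ *$\tau$-tight* if
$$\ell(I)\ge\tau\delta(I),\qquad\text{and}\qquad \ell([t,b])<\tau\delta([t,b])\ \text{ for all }a<t<b.$$
Separating the first step shows that a tight interval satisfies $\ell(I)\le(1+\tau)\delta(I)\le2\tau\delta(I)$.

*Step 1: selecting a subinterval.* Suppose an interval $J$, a number $\delta>0$ and weights $\mu\ge0$ satisfy
$$\delta(J)\le\delta,\qquad \ell(J)\ge K\tau\delta/3,\qquad\mu(J)\le2\delta .$$
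We claim that $J$ contains a $\tau$-tight interval $I$ with $\mu(I)\le\varepsilon\delta(I)$.

Repeatedly remove from $J$ the shortest nontrivial suffix $I$ with $\ell(I)\ge\tau\delta(I)$, until there is none. Each removed piece is tight, and the remainder has $\ell$-weight at most $\tau\delta$. The pieces therefore have total $\ell$-weight at least $(K/3-1)\tau\delta\ge K\tau\delta/4$. Hence
$$\sum_I\delta(I)\ge K\delta/8=2\delta/\varepsilon .$$
Since $\sum_I\mu(I)\le2\delta$, one of the pieces proves the claim.

*Step 2: nested intervals.* Put $\tau_i=K^{n+1-i}$. We construct intervals $I_1\supset\dots\supset I_n$ and weights $\mu_i\ge0$ such that $I_i$ is $\tau_i$-tight and
$$\mu_i(I_i)\le\delta_i:=\delta(I_i).$$
The hypothesis gives $\ell([1,T])\ge K\tau_1\delta([1,T])$. Step 1, applied with $\mu=e$, yields $I_1$, and we set $\mu_1=e/\varepsilon$.

Given $I_i=[a,b]$, let $m$ be the largest index with $\ell([m,b])\ge\tau_i\delta_i/2$. Then $\ell([m,b])\le(\tau_i/2+1)\delta_i$. Since $\tau_i\ge6$, we get
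$$\ell([a,m])\ge\tau_i\delta_i/3,$$
so $a<m<b$. Tightness gives $\delta([m,b])>\delta_i/2$. Choose $p_i\in(m,b]$ with $r(m,p_i)>\delta_i/2$, and define
$$\nu_i(t)=r(t,p_i)-r(t+1,p_i)\ge0\qquad(a\le t<m).$$
These weights telescope, so $\nu_i([a,m])\le\delta_i$.

If $i<n$, apply Step 1 to $J=[a,m]$ with $\delta=\delta_i$, $\tau=\tau_{i+1}$ and $\mu=\mu_i+\nu_i$. This yields $I_{i+1}$, and we set $\mu_{i+1}=(\mu_i+\nu_i)/\varepsilon$. Unrolling the recursion gives
$$e(I_j)\le\varepsilon^j\delta_j,\qquad\nu_i(I_j)\le\varepsilon^{j-i}\delta_j\quad(i<j).\tag{6}$$

*Step 3: the points.* Let $y_i=x_{p_i}$. For $j>i$, the time $p_j$ lies in the part $[a,m]$ of $I_i$. Hence $p_j<p_i$ and $\delta_i/2<r(p_j,p_i)\le\delta_i$. Subtracting $e([p_j,p_i])\le\delta_i/6$ proves (4).

For $i<j<j'$, the interval $H=[p_{j'},p_j]$ lies in $I_j$, and
$$\rho(p_{j'},p_i)-\rho(p_j,p_i)=\nu_i(H)-e(H).$$
By (6), both terms on the right lie in $[0,\varepsilon^{j-i}\delta_j]$. Both terms on the left are at most $\delta_i$. Therefore
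$$|D(y_i,y_{j'})-D(y_i,y_j)|\le2\varepsilon^{j-i}\delta_i\delta_j .$$
Applying this to $i$ and to $i'$, and using (3), proves (5). ∎

**Proof of Theorem 4.1 for type (S).** Take $n=2d+2$ and $\varepsilon=1/(3200\kappa)$, so that $K\le2^{16}\kappa$. If the bound fails, Lemma 4.2 applies. For $1\le a,b\le d+1$, define
$$M_{ab}=\frac{\langle y_{2a-1}-y_{2a},\ \nabla\psi(y_{2b-1})-\nabla\psi(y_{2b})\rangle}{\delta_{2a-1}\,\delta_{2b-1}} .$$
This matrix has rank at most $d$. Its entries obey three bounds:

- By (3) and (4), $M_{aa}\ge1/9$.
- By (4), $\|y_{2a-1}-y_{2a}\|\le\sqrt2\,\delta_{2a-1}$, so $|M_{ab}|\le2\kappa$ for all $a,b$.
- By (5), $|M_{ab}|\le4\varepsilon^{b-a}$ for $a<b$.

Let $q=1/(40\kappa)$, so that $\varepsilon/q=1/80$. The matrix with entries $q^{a-b}M_{ab}$ is similar to $M$. In each row, the absolute values of its off-diagonal entries sum to at most
$$\frac{2\kappa q}{1-q}+\frac4{79}\le\frac2{39}+\frac4{79}<\frac19 .$$
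It is strictly diagonally dominant, so its rank is $d+1$. This is a contradiction. ∎

**Proof of Theorem 4.1 for type (E).** Let $A=1/(2-\alpha)$. For $0\le v<u$, the argument of $w$ in (2) lies between $su$ and $u$, and $w(su)\le s^{-\alpha}w(u)$. Hence
$$\tfrac12w(u)(u-v)^2\le\beta(v,u)\le A\,w(u)(u-v)^2\qquad(0\le v<u).\tag{7}$$
Set
$$\Lambda=(72Ad)^A\ge6,\qquad\varepsilon=\frac1{40dA\Lambda},\qquad M=2^{d+1}+1,\qquad n=M^{2d}+1,$$
and let $C=(16/\varepsilon)^{n+1}$. Suppose the bound fails, and take the points given by Lemma 4.2.

*Step 1: two chords with the same signs.* For each pair $i<i'$, (4) provides a coordinate $c$ with
$$\beta(y_{i,c},y_{i',c})\ge\delta_i^2/(9d).$$
Colour the pair by $c$ and by the sign of $y_{i,c}-y_{i',c}$. There are $2d$ colours.

Some increasing path of $M$ edges is monochromatic, by the Erdős–Szekeres labelling argument. To see this, label each index by the lengths of the longest increasing paths of each colour that end there. Two indices have different labels, because they differ in the colour of the edge joining them. If every length were below $M$, we would have $n\le M^{2d}$.

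This path contains $2^d+1$ vertex-disjoint edges. Two of them, $(i,i')$ and $(j,j')$ with $i<i'<j<j'$, give vectors $y_i-y_{i'}$ and $y_j-y_{j'}$ with the same sign pattern, where zero counts as positive. Since $\phi'$ is increasing, *every coordinate contributes a nonnegative term* to the inner product in (5).

Let $c$ be the coordinate in the colour of the path. Let $a_1,a_2,a_3,a_4$ be the $c$-th coordinates of $y_i,y_{i'},y_j,y_{j'}$. They form a strictly monotone sequence, and
$$\beta(a_1,a_2)\ge\frac{\delta_i^2}{9d},\qquad\beta(a_3,a_4)\ge\frac{\delta_j^2}{9d}.\tag{8}$$
Let $\bar w$ be the average of $w$ between $a_3$ and $a_4$. Keeping only coordinate $c$ in (5) gives
$$P:=|a_1-a_2|\,|a_3-a_4|\,\bar w\le4\varepsilon\delta_i\delta_j .\tag{9}$$

*Step 2: a one-dimensional inequality.* We claim that
$$\beta(a_1,a_2)\,\beta(a_3,a_4)\le(A\Lambda P)^2.\tag{10}$$

Suppose first that $a_1>a_2>a_3>a_4$. We always have
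$$\beta(v,u)\le\beta(v,u)+\beta(u,v)=(v-u)(\phi'(v)-\phi'(u)).$$
Since $w$ is nonincreasing, its average on $[a_2,a_1]$ is at most $\bar w$. So the left side of (10) is at most $P^2$, and $A\Lambda\ge1$.

Suppose next that $a_1<a_2<a_3<a_4$, and put $\lambda=a_4/a_2$. We show that $\lambda\le\Lambda$, and may assume $\lambda\ge2$. Using (7), (4), (8) and then (7) again,
$$\tfrac18w(a_4)a_4^2\le\beta(a_1,a_4)\le\delta_i^2\le9d\,\beta(a_1,a_2)\le9dA\,w(a_2)a_2^2\le9dA\,\lambda^{\alpha-2}w(a_4)a_4^2 .$$
Thus $\lambda^{2-\alpha}\le72Ad$, which means $\lambda\le\Lambda$. It follows that $w(a_2)\le\Lambda^2w(a_4)$. Also $w(a_4)\le\bar w$. Applying the upper bound in (7) to both factors proves (10).

Finally, (8) and (10) give $P\ge\delta_i\delta_j/(9dA\Lambda)$. But (9) gives $P\le\delta_i\delta_j/(10dA\Lambda)$, a contradiction. ∎

**Remark (The radius cannot be replaced by a diameter).** Take the Shannon entropy on $[0,2]^2$. Let $x_t=(u_t,s_t)$, where $u_t$ alternates between $1$ and $2$, $s_T=1$, and $s_t=s_{t+1}e^{-1/s_{t+1}}$. For $k\ge t+2$,
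$$\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t),\,x_k-x_{t+1}\rangle\ge\frac{s_k-s_{t+1}}{s_{t+1}}-\ln2\ge e-1-\ln2>0 .$$
So $x_{t+1}$ is the Bregman projection of $x_t$ onto the convex hull of $x_{t+1},\dots,x_T$. The movement is at least $T-1$, although the Euclidean and Hellinger diameters are bounded.

For the rest of this section, assume that $\psi$ is of type (S) or (E), that $D(y,x)\ge\frac12\|y-x\|^2$ on $\mathcal X$, and that $R^2:=\max_{y\in\mathcal X}D(y,x_1)$ is finite and positive. For type (E), $R$ is finite whenever $x_1$ has positive coordinates.

**Lemma 4.3 (Movement bound).** For any nonempty closed convex sets $\mathcal X\supseteq S_1\supseteq\dots\supseteq S_T$ and any vectors $v_t$, the iterates (1) satisfy
$$\sum_{t=1}^T\|x_{t+1}-x_t\|\le2C\Big(R+\sum_{t=1}^T\|v_t\|_*\Big).$$

*Proof.* By Lemma 3.2 and induction, $D(\cdot,x_{t+1})$ is finite on $S_t$, so the iteration is well defined. For $k>t$ we have $x_k\in S_t$, and the same lemma gives
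$$D(x_k,x_{t+1})\le D(x_k,x_t)+\|v_t\|_*\sqrt{2D(x_k,x_{t+1})}.$$
For nonnegative numbers, $a^2\le b^2+ea$ implies $a\le b+e$. The iterates are therefore $D$-self-contracted with errors $\sqrt2\|v_t\|_*$. Apply Theorem 4.1 and use $\|x_{t+1}-x_t\|\le\sqrt{2D(x_{t+1},x_t)}$. ∎

### 4.2 Regret and CCV bounds

**Theorem 4.4.** Suppose $\|\nabla_t\|_*\le G$, and each $g_t$ is quasi-convex and $G$-Lipschitz. With $\eta=\frac RG\sqrt{2/T}$, Algorithm 1 satisfies
$$\mathsf{Regret}_T\le GR\sqrt{2T},\qquad\mathsf{CCV}_T\le2CGR\big(1+\sqrt{2T}\big).$$

*Proof.* The regret calculation is in Appendix A.2. Since $g_t(x_{t+1})\le0$, we have $(g_t(x_t))^+\le G\|x_{t+1}-x_t\|$. Now apply Lemma 4.3. ∎

On the simplex, take the Shannon entropy, the $\ell_1$ norm and a uniform $x_1$. Pinsker's inequality gives $D\ge\frac12\|\cdot\|_1^2$, and $R^2=\ln d$. So Hedge with nested projections has regret at most $G\sqrt{2T\ln d}$ against every feasible *mixture* of experts, and CCV $O_d(G\sqrt T)$.

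### 4.3 An Application: Finite Length of Mirror Descent

Let $f$ be convex on $\mathcal X$. Mirror descent is (1) with $S_t=\mathcal X$ and $v_t=\eta_t\nabla f(x_t)$. The usual step-size condition is
$$f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),x_{t+1}-x_t\rangle+\eta_t^{-1}D(x_{t+1},x_t).\tag{11}$$
It holds for $\eta_t\le1/L$ when $f$ is $L$-smooth, either in the norm or relative to $\psi$.

**Corollary 4.5.** Under (11), $\sum_{t\ge1}\sqrt{D(x_{t+1},x_t)}\le CR$. In particular, exponentiated gradient started at the uniform distribution has $\ell_1$ path length at most $C\sqrt{2\ln d}$, whatever the function and the step sizes.

*Proof.* Convexity, (11) and Lemma 3.2 give, for all $y\in\mathcal X$,
$$\eta_t\big(f(x_{t+1})-f(y)\big)\le D(y,x_t)-D(y,x_{t+1}).$$
Taking $y=x_t$ shows that the values $f(x_t)$ are nonincreasing. Taking $y=x_k$ with $k>t$ then shows that the iterates are $D$-self-contracted with zero errors. Apply Theorem 4.1. ∎

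## 5 Lower bounds for the Matrix Entropy and the Logarithmic Barrier

In this section all norms are Euclidean (Frobenius for matrices).

**Theorem 5.1.** Consider either of the following settings.

- **(a)** $\mathcal X$ is the set of real symmetric positive semidefinite $3\times3$ matrices of trace one, and $\psi(X)=\operatorname{tr}(X\ln X)$.
- **(b)** $\mathcal X$ is the probability simplex in $\mathbb R^3$, and $\psi(x)=-\sum_c\ln x_c$.

For every $L>0$, there is a nonconvergent sequence $(x_t)$ in the relative interior of $\mathcal X$ with both of these properties:

1. It is the mirror descent sequence, with step size $1$, of a convex function with $L$-Lipschitz gradient.
2. It satisfies (1) with $v_t=0$ for some nested compact convex sets $S_t$.

Both regularizers satisfy $D\ge\frac12\|\cdot\|_2^2$, so (11) holds when $L\le1$. In (a), the radius $R$ is also finite, because $x_1$ is positive definite. Strong convexity and a finite radius therefore do not imply any movement bound.

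We first reduce the theorem to finding a suitable curve.

**Lemma 5.2 (Realizing a curve).** In either setting, let $x(\tau)$ be a $C^2$ curve in the relative interior of $\mathcal X$. Let $\theta(\tau)$ be a $C^2$ curve such that $\theta(\tau)-\nabla\psi(x(\tau))$ is orthogonal to $\mathcal X-\mathcal X$. Suppose that for some $m\ge1$ and all large $\tau$,
$$\|x'(\tau)\|\le1,\qquad\|x''(\tau)\|,\ \|\theta'(\tau)\|,\ \|\theta''(\tau)\|\le\tau^m,$$
$$\langle\theta'(\tau),x(\sigma)-x(\tau)\rangle\ge\tau^{-m}\min(\sigma-\tau,1)\qquad\text{for all }\sigma\ge\tau.\tag{12}$$
Then for every $L>0$ there are times $\tau_t\uparrow\infty$, with $\tau_{t+1}-\tau_t\to0$, such that $x_t=x(\tau_t)$ has properties 1 and 2.

*Proof.* Put $p=4m+2$ and $h(\tau)=e^{-\tau^p}$. Choose $\tau_1$ large and set $\tau_{t+1}=\tau_t+h(\tau_t)$. These times tend to infinity, because $h$ is positive and continuous. All parameters below are at least $\tau_1$, and implied constants depend only on $m$.

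We have $\|x(\sigma)-x(r)\|\le2\min(\sigma-r,1)$ for $\sigma\ge r$. So (12) is stable under small perturbations:
$$\|N-\theta'(r)\|\le\tfrac14r^{-m}\quad\Longrightarrow\quad\langle N,x(\sigma)-x(r)\rangle\ge\tfrac12r^{-m}\min(\sigma-r,1).\tag{13}$$

*Property 2.* The vector $(\theta(\tau_{t+1})-\theta(\tau_t))/h(\tau_t)$ satisfies the premise of (13) at $r=\tau_{t+1}$. Hence
$$\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t),x_k-x_{t+1}\rangle\ge0\qquad(k>t).$$
This is the optimality condition for (1), with $v_t=0$ and $S_t$ the closed convex hull of $\{x_k:k>t\}$.

*Property 1.* The curve is injective by (12). At $x(\tau)$, prescribe the gradient and the value
$$G(\tau)=\theta(\tau)-\theta(\tau+h(\tau)),\qquad F(\tau)=\int_{\tau_1}^\tau\langle G(r),x'(r)\rangle\,dr .$$
A unit mirror step from $x(\tau)$ with gradient $G(\tau)$ lands exactly at $x(\tau+h(\tau))$. It therefore suffices to verify the hypothesis of Theorem 3.3.

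Since $-h'(r)=pr^{p-1}h(r)$, differentiation gives
$$G'(r)=|h'(r)|\,N(r),\qquad N(r)=\theta'(r)+O(r^{m+1-p}).$$
Thus $N(r)$ satisfies the premise of (13), and $\|N(r)\|=O(r^m)$.

Let $B(\sigma,\tau)=F(\sigma)-F(\tau)-\langle G(\tau),x(\sigma)-x(\tau)\rangle$. For $a<b$, integration by parts gives
$$B(b,a)=\int_a^b|h'(r)|\,\langle N(r),x(b)-x(r)\rangle\,dr,$$
$$B(a,b)=\int_a^b|h'(r)|\,\langle N(r),x(r)-x(a)\rangle\,dr .$$
Put $\Delta=\min(b-a,a^{-p})$. On $[a,a+\Delta]$ we have $h(r)\ge h(a)/2$, and so $|h'(r)|\ge h(a)$.

The first integrand is nonnegative by (13). Restricting it to $[a,a+\Delta]$ gives
$$B(b,a)\ge h(a)a^{-m}\Delta^2/8 .$$

For the second integral, letting $\sigma\downarrow r$ in (13) gives $\langle N(r),x'(r)\rangle\ge r^{-m}/2$. Put $a'=a+a^{-4m}$. For $a\le r\le a'$, Taylor's formula yields
$$\langle N(r),x(r)-x(a)\rangle\ge(r-a)\big(\tfrac12r^{-m}-O(a^{-2m})\big)\ge\tfrac14a^{-m}(r-a).$$
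This range contributes at least $h(a)a^{-m}\Delta^2/8$. The range $r>a'$ occurs only when $\Delta=a^{-p}$. Its contribution has absolute value $O(a^mh(a'))=O(a^me^{-a}h(a))$, which is negligible in comparison. We conclude that
$$\min\{B(a,b),B(b,a)\}\ge h(a)a^{-m}\Delta^2/16 .$$

On the other hand, $\|G(a)-G(b)\|=O(h(a)a^{m+p}\Delta)$. If $\Delta=b-a$, this follows from the formula for $G'$. Otherwise it follows from $\|G(r)\|=O(r^mh(r))$. Hence
$$\frac{\|G(a)-G(b)\|^2}{\min\{B(a,b),B(b,a)\}}=O\big(h(a)a^{3m+2p}\big).$$
For $\tau_1$ large enough, this is at most $2L$ for all $b>a\ge\tau_1$. ∎

**Proof of Theorem 5.1(a).** Define
$$\varphi(\tau)=\ln\ln\tau,\qquad z(\tau)=\tau(\cos\varphi,\sin\varphi),\qquad\lambda(\tau)=1+\frac1{\ln\tau},$$
$$\Theta(\tau)=\lambda\begin{pmatrix}0_{2\times2}&z\\ z^\top&1-\tau^2\end{pmatrix},\qquad X(\tau)=\frac{e^{\Theta(\tau)}}{\operatorname{tr}e^{\Theta(\tau)}} .$$
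Then $\Theta-\nabla\psi(X)$ is a multiple of the identity, as Lemma 5.2 requires.

The unit vectors $n=(-\sin\varphi,\cos\varphi,0)$ and $v=(z,1)/\sqrt{1+\tau^2}$ are eigenvectors of $\Theta$, with eigenvalues $0$ and $\lambda$. The third eigenvalue is $-\lambda\tau^2$. Put
$$q=\frac{e^\lambda}{1+e^\lambda}\ge\frac12,\qquad Y=(1-q)\,nn^\top+q\,vv^\top .$$
The difference $X-Y$ and its first two derivatives are $O(e^{-\tau})$. We also have $\|X'\|=O(1/\tau)$, $\|X''\|=O(1)$, $\|\Theta'\|=O(\tau)$ and $\|\Theta''\|=O(1)$. It remains to check (12).

The upper left block of $\Theta$ vanishes, so the term $nn^\top$ does not contribute to the pairing with $\Theta$. We obtain
$$\langle\Theta(\tau),Y(\sigma)\rangle=q(\sigma)\lambda(\tau)\,\chi,\qquad \chi=\frac{1-\tau^2+2\langle z(\tau),z(\sigma)\rangle}{1+\sigma^2}=1-\frac{\|z(\sigma)-z(\tau)\|^2}{1+\sigma^2}.$$
Differentiate in $\tau$ with $\sigma$ fixed, and subtract the value at $\sigma=\tau$:
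$$\langle\Theta'(\tau),Y(\sigma)-Y(\tau)\rangle=\frac{q(\tau)-q(\sigma)\chi}{\tau\ln^2\tau}+\frac{2\lambda(\tau)q(\sigma)\,\langle z'(\tau),z(\sigma)-z(\tau)\rangle}{1+\sigma^2}.\tag{14}$$
For $\sigma\ge\tau$, the first term is nonnegative, because $q$ is decreasing and $\chi\le1$. We distinguish two ranges.

*Case $\tau\le\sigma\le\tau^{3/2}$.* On this range $\varphi$ varies by at most $\ln\frac32$, and $z'=(\cos\varphi,\sin\varphi)+O(1/\ln\tau)$. So $\langle z'(\tau),z'(r)\rangle\ge\frac12$ for $\tau\le r\le\sigma$. The second term of (14) is therefore at least $(\sigma-\tau)/(4\tau^3)$.

*Case $\sigma>\tau^{3/2}$.* Now $\chi\le2\tau^{-1/2}$, so the first term is at least $1/(4\tau\ln^2\tau)$. The second term is $O(1/\sigma)=O(\tau^{-3/2})$. Their sum is at least $\tau^{-2}$.

Replacing $Y$ by $X$ changes the left side of (14) by $O(\tau e^{-\tau})\min(\sigma-\tau,1)$. Hence (12) holds with $m=4$, and Lemma 5.2 applies.

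The angles $\varphi(\tau_t)$ tend to infinity with vanishing increments. So for every unit vector $u\in\mathbb R^2$, the iterates accumulate at the matrix with upper left block
$$\frac{I_2+(e-1)uu^\top}{1+e}$$
and zeros elsewhere. The sequence thus has a whole circle of limit points. ∎

**Proof of Theorem 5.1(b).** Let $u(\tau)=\frac12+\frac14\sin\ln\ln\tau$, and put
$$x(\tau)=\Big(u,\ 1-u-\frac1\tau,\ \frac1\tau\Big),\qquad\theta_c=-\frac1{x_c}.$$
For large $\tau$, the first two coordinates are at least $1/8$. So $\theta_3'=-1$, while $\theta_1'$, $\theta_2'$ and $\|x'\|$ are $O(1/(\tau\ln\tau))$. All second derivatives are bounded.

For $\sigma\ge\tau$, put $\omega=\min\{1,(\sigma-\tau)/\tau\}$. Then $\|x(\sigma)-x(\tau)\|=O(\omega)$ and $1/\tau-1/\sigma\ge\omega/(2\tau)$. Therefore
$$\langle\theta'(\tau),x(\sigma)-x(\tau)\rangle\ge\frac\omega{2\tau}-O\Big(\frac\omega{\tau\ln\tau}\Big)\ge\tau^{-3}\min(\sigma-\tau,1).$$
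Lemma 5.2 applies with $m=3$. The first coordinate of the iterates accumulates at every point of $[\frac14,\frac34]$. ∎

## 6 Conclusion and an Open Problem

The movement bound for nested projections extends from Euclidean distance to all smooth strongly convex regularizers and to the classical entropies. In the family $\phi''(u)=u^{-\alpha}$, it holds for every $\alpha\in[0,2)$, while at $\alpha=2$ even convergence is lost. Convergence is also lost when probability vectors are replaced by density matrices.

Our constant for type (E) is doubly exponential in $d^2$, so the result is informative only in fixed dimension. Exponential growth is reported already for Euclidean projections [12], and our bound for type (S) is singly exponential. We do not know whether a singly exponential bound holds for the Shannon entropy.

## A Appendix

### A.1 Proof of Lemma 3.2

Put $z_s=z+s(y-z)$ and $\Phi(s)=\langle v,z_s\rangle+D(z_s,x)$. This function is convex and continuous on $[0,1]$, and is minimized at $0$. So $\Phi'(0+)\ge0$.

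If $\psi$ is differentiable at $z$, expanding the definitions gives
$$\Phi(1)-\Phi(0)-\Phi'(0+)=D(y,z).$$
For type (E), the same identity holds on the boundary. Indeed, on $(0,1)$ we have
$$\Phi''(s)=\sum_{c:\,y_c\ne z_c}(y_c-z_c)^2w(z_{s,c}),$$
and $\int_0^1(1-s)\Phi''(s)\,ds=D(y,z)$ by (2). In both cases $\Phi(1)-\Phi(0)\ge D(y,z)$, which is the claim. ∎

### A.2 The regret bound in Theorem 4.4

Fix $y\in S_T$. It belongs to every $S_t$, so Lemma 3.2 gives
$$\eta\langle\nabla_t,x_t-y\rangle\le D(y,x_t)-D(y,x_{t+1})+\eta\langle\nabla_t,x_t-x_{t+1}\rangle-\tfrac12\|x_{t+1}-x_t\|^2 .$$
The last two terms sum to at most $\eta^2G^2/2$. Summing over $t$ and using the convexity of $f_t$ gives
$$\mathsf{Regret}_T\le\frac{R^2}\eta+\frac{\eta G^2T}2=GR\sqrt{2T}.\qquad∎$$
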